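# Fleet Sizing at the Limit of Vehicle Range: An Exact Constant and the Price of Fixed Zones

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous approximation (CA) models size a fleet of electric vehicles (EVs) by cutting a region into zones and estimating the length of one route per zone. We study the random routing problem behind these models. Customers form a Poisson process of density $\delta$ among the points within distance $L$ of a depot. Each vehicle drives one closed route of length at most $R=2(L+s)$, with no load limit and no en-route charging. We determine the asymptotic minimum fleet size when range is tight and demand is dense, that is, when $\Lambda=\min\{L/s,L\sqrt\delta\}\to\infty$.

In the Manhattan metric, the minimum is $(4+o(1))L\sqrt\delta$ with high probability, provided that $s\sqrt\delta\to\infty$. We obtain an explicit constant for every polygonal norm. In contrast, suppose that zones are fixed before demand is known, and that one vehicle must be able to serve each zone with a prescribed probability. Then the best partition, over zones of all shapes, has $\Theta(L\sqrt\delta\log\Lambda)$ zones. Zoning therefore loses an unbounded factor in the Manhattan metric.

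In the Euclidean and ring-radial metrics, even daily reoptimization cannot remove the logarithm. The minimum is $(\alpha+o(1))2\pi L\sqrt\delta\log\Lambda$ with high probability, for a constant $\alpha>0$ depending on the metric. Along the way, we prove that for any norm and fixed $L,s>0$, the minimum acquisition and charging cost divided by $\sqrt\delta$ converges. This holds for every continuous non-decreasing charging cost function, convex or not.

**Keywords—** Continuous Approximation, Electric Vehicles, Fleet Sizing, Districting, Probabilistic Analysis

## 1 Introduction

An operator that electrifies its fleet must decide how many vehicles to buy and how much range to pay for. If vehicles charge only at the depot, a range $R$ lets them reach customers at distance $R/2$. However, a vehicle sent that far has no energy left for detours. The trade-off between the two decisions is therefore sharpest when the radius $L$ of the service region is close to $R/2$.

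González-Rodríguez et al. (2024) address EV fleet sizing with a CA model. They divide a circular region into rings and zones, estimate route lengths following Newell and Daganzo (1986a), and optimize the zones under a possibly non-convex charging cost. Most of the optimal solutions they compute have a single ring. By their Proposition 3.7, the number of vehicles in such a design can be taken to be

$$\sigma=\Big\lceil \pi L\sqrt\delta\,\sqrt{L/(12s)}\Big\rceil,\qquad s=R/2-L, \tag{1}$$

where $R$ is the usable range. We call $s$ the *reserve*.

Their work raises two questions that cannot be answered within a CA model. How many vehicles does the underlying routing problem need? How much is lost by assigning vehicles to zones in advance? We answer both for uniform Poisson demand as $\Lambda=\min\{L/s,L\sqrt\delta\}\to\infty$. Table 1 summarizes the answers.

| Metric | Routes chosen daily | Best fixed zones |
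|---|---|---|
| Manhattan | $(4+o(1))L\sqrt\delta$ if $s\sqrt\delta\to\infty$; always $\Theta(L\sqrt\delta)$ | $\Theta(L\sqrt\delta\log\Lambda)$ |
| Euclidean or ring-radial | $(\alpha+o(1))\,2\pi L\sqrt\delta\log\Lambda$ | $\Theta(L\sqrt\delta\log\Lambda)$ |

Table 1: Minimum fleet size for the metric ball of radius $L$ as $\Lambda\to\infty$. The middle column holds with high probability.

The results have three notable features. First, the Manhattan constant is explicit, although the corresponding constant for a single traveling salesman tour is unknown. Second, in this metric no choice of zone shapes comes within a constant factor of the optimum. Third, the familiar square-root law fails in the disc: at $R=2L$, a mean of $n$ customers requires $(\alpha+o(1))\sqrt{\pi n}\log n$ vehicles. In every entry of the table, the dependence on the reserve is far milder than the power in (1).

Section 2 discusses earlier work, and Section 3 sets up the problem. Section 4 treats polygonal norms and fixed zones. Section 5 proves the limit law for a fixed reserve and uses it to analyze the disc. Section 6 concludes.

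## 2 Literature review

Our results draw on two lines of research, one on routing under a distance limit and one on routing with random customers.

### 2.1 Routing under a distance limit

Li et al. (1992) relate the minimum number of vehicles in distance-constrained routing to the minimum total distance. Nagarajan and Ravi (2012) obtain a logarithmic approximation by grouping customers dyadically according to the slack left after a direct trip. Friggstad and Swamy (2014) improve the guarantee by working with *regret*, the excess of a path over a shortest path. Dufay et al. (2022) study trees.

These are worst-case results. We borrow the dyadic grouping and the notion of regret, and we determine when the logarithm is present in the optimum of a random instance.

### 2.2 Continuous approximations and probabilistic analysis

Beardwood et al. (1959) proved the square-root law for one tour. CA models add line-haul travel to local estimates of this kind (Daganzo, 1984; Newell and Daganzo, 1986a,b) and are used to size fleets by partitioning (Banerjee et al., 2022; González-Rodríguez et al., 2024).

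Rigorous multi-vehicle results mostly concern load limits (Haimovich and Rinnooy Kan, 1985; Rhee, 1994; Nie and Zhou, 2023). Fan (2026) proves a limit law for one covering route, and then sizes duration-constrained fleets through a calibrated zone formula. We know of no published sharp asymptotics for the minimum range-limited fleet, and of no lower bound separating it from all fixed partitions.

Several of our tools are classical. Fleet minimization as a chain cover goes back to Dantzig and Fulkerson (1954), and Bachmat (2007) applied increasing subsequences to random disk scheduling. In our problem the routes need not be chains, since typical customers leave slack of order $L$. The main point of Theorem 4.1 is that this slack is asymptotically useless.

Lemma 5.1 is a first-moment estimate of the type used by Berger and Torri (2019). The proof of Theorem 5.1 is in the spirit of the blow-up method of Fonseca and Müller (1992).

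## 3 Problem Description

### 3.1 Free routes and fixed zones

Lengths are measured with a norm $\|\cdot\|$ on $\mathbb R^2$, or with the ring-radial metric. In the latter, a curve has length $\int(|dr|+r|d\vartheta|)$ in polar coordinates, and $\|p\|$ denotes the radius of $p$. The depot is the origin. Customers form a Poisson process of intensity $\delta$ on $D=\{p:\|p\|\le L\}$.

A *route* is a closed curve through the depot of length at most $R=2(L+s)$, where $s\ge0$. Let $N$ be the least number of routes that visit all customers.

A route of length $t$ costs $g(t/R)$, where $g:[0,1]\to(0,\infty)$ is continuous and non-decreasing. This includes the acquisition cost plus the charging cost function of González-Rodríguez et al. (2024). Let $Z$ be the least total cost of visiting all customers.

Fix $q\in(0,1)$. A Borel set $A\subseteq D$ is an *admissible zone* if, with probability at least $q$, one route can visit all customers in $A$. The route may depend on the customers and may leave $A$, and $A$ need not be connected. Let $N^{\rm zone}$ be the least number of admissible zones that partition $D$.

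Limits as $\Lambda\to\infty$ are taken along arbitrary sequences $(L,s,\delta)$, with the metric, $q$ and $g$ fixed, and with $L/0=\infty$. We write $c,C$ for positive constants that may change between occurrences, and $o_P$ for little-o in probability. Except in Section 5.1, proofs rescale lengths so that $\delta=1$. Then $\Lambda=L/\max\{s,1\}$.

### 3.2 Properties of routes

The *depth* of a point is $y(p)=R/2-\|p\|$, so all customers have depth at least $s$. A path from $p$ to $p'$ can be completed to a route exactly when its length is at most $y(p)+y(p')$. The first lemma is standard tour splitting. In it, a customer counts as a path of length zero.

**Lemma 3.1.** *Consider $k$ paths of total length $\lambda$, each of length at most $y/2$. Suppose that their starting points have depth at least $y>0$ and lie in a set of diameter $d$. Then $1+(Cd\sqrt k+2\lambda)/y$ routes suffice to traverse them.*

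*Proof.* The starting points lie on a tour of length at most $Cd\sqrt k$ (Few, 1955). Follow this tour, running each path forth and back. Greedily group consecutive paths so that each group, with its internal links, has length at most $2y$. Each group can be completed to a route. Every group but the last, together with the link after it, has length greater than $y$. □

The *apex* of a route $\gamma$ is a point of least depth on it, and $x(\gamma)\ge 0$ denotes that depth. The apex splits $\gamma$ into two *halves*, both oriented from the depot to the apex. The *regret* of a piece of a half is its length minus the increase in distance from the depot. Regret is non-negative and additive. The two halves have total regret at most $2x(\gamma)$.

**Definition 3.1.** *A set is $\tau$-separated if any two distinct points $p,p'$ in it satisfy $\|p-p'\|-|y(p)-y(p')|\ge\tau$.*

**Lemma 3.2.** *Let the metric be a norm and let $\tau>0$. Let $I_1,I_2,\dots$ be closed intervals at mutual distances greater than $2\tau$. Let $S_b$ be a finite $\tau$-separated set with depths in $I_b$. Then every route $\gamma$ satisfies*

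$$\sum_b\big(|S_b\cap\gamma|-2\big)^+\le 2x(\gamma)/\tau .$$

*Proof.* Let $J_b$ be the closed $\tau$-neighborhood of $I_b$. On one half of $\gamma$, list the first visits to the points of $S_b$, and consider the piece between two consecutive ones.

If its depth stays in $J_b$, its regret is at least $\tau$ by separation. Otherwise it crosses a component of $J_b\setminus I_b$ in both directions. It then has a subpiece whose depth stays in $J_b$ and increases by $\tau$, and this subpiece has regret at least $2\tau$.

In both cases, regret at least $\tau$ is incurred at depths in $J_b$. The $J_b$ are disjoint, so these contributions add. A half visiting $m_b$ points of each $S_b$ therefore has regret at least $\tau\sum_b(m_b-1)^+$. Summing over the two halves proves the claim. □

## 4 Analysis of polygonal norms and fixed zones

### 4.1 The exact fleet size when the unit ball is a polygon

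Let the unit ball have vertices $v_1,\dots,v_m$ in cyclic order, with indices taken modulo $m$. Such a norm describes a dense street network with finitely many directions. Set

$$\Delta_i=|\det(v_i,v_{i+1})|,\qquad \kappa=\sum_{i=1}^m\sqrt{\Delta_i}.$$

We use two published results.

- A finite partially ordered set can be partitioned into as many chains as its largest antichain has elements (Dilworth, 1950).
- Order the points of a Poisson process of intensity $\Delta$ on $[0,\ell]^2$ coordinatewise. The size of its largest antichain, divided by $\ell\sqrt\Delta$, tends to $2$ in probability as $\ell\to\infty$. After a reflection, this is the longest increasing subsequence theorem of Logan and Shepp (1977) and Vershik and Kerov (1977). See also Aldous and Diaconis (1999).

**Theorem 4.1.** *For a polygonal norm, as $\Lambda\to\infty$,*

$$\kappa-o_P(1)\le \frac{N}{L\sqrt\delta}\le 2\kappa+o_P(1).$$

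*If also $s\sqrt\delta\to\infty$, then $N/(L\sqrt\delta)\to\kappa$ in probability.*

*Proof.* In the cone $\{u_1v_i+u_2v_{i+1}:u_1,u_2\ge0\}$, the norm is $u_1+u_2$. In the coordinates $(u_1,u_2)$, customers have intensity $\Delta_i$. We order them coordinatewise within each cone.

*Upper bounds.* The part of $D$ in a cone lies in $[0,L]^2$. By the two cited results, at most $(2\kappa+o_P(1))L$ chains cover all customers. Each chain lies on a path of length $L$ from the depot to $\partial D$. Driving each path forth and back gives the first upper bound.

If $s>0$, cut $\partial D$ into at most $1+CL/s$ arcs of length at most $2s$. Two paths ending on the same arc can be joined into one route. At most one path per arc remains unpaired, so

$$N\le(\kappa+o_P(1))L+1+CL/s.$$

This is $(\kappa+o_P(1))L$ when $s\to\infty$.

*Separated sets.* Fix $\eta\in(0,1/4)$. Choose $\ell\ge1$ so that, for every $i$, the largest antichain in an $\ell\times\ell$ coordinate box of cone $i$ has mean size greater than $(2-\eta)\ell\sqrt{\Delta_i}$.

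Call an antichain in a box *$\omega$-strict* if its points differ by at least $\omega$ in each coordinate and stay at coordinate distance at least $\omega$ from the sides. By monotone convergence, the same bound on the mean holds for $\omega$-strict antichains, for some $\omega>0$.

Consider the linear functional equal to $1$ on the edge $[v_{i+1},v_{i+2}]$. It is bounded by the norm and is less than $1$ at $v_i$. Together with the functional of the edge $[v_{i-1},v_i]$, it gives

$$\|u_1v_i+u_2v_{i+1}\|\ge u_1+u_2+c\max\{-u_1,-u_2,0\}\qquad(u_1,u_2\in\mathbb R).$$

Apply this to a vector $z$ and to $-z$. If one coordinate of $z$ is at least $\omega$ and the other is at most $-\omega$, we obtain

$$\|z\|-|u_1+u_2|\ge c\,\omega. \tag{2}$$

For an integer $b$, take in every cone the boxes

$$[j\ell,(j+1)\ell]\times[j'\ell,(j'+1)\ell],\qquad j+j'=3b,\quad j,j'\ge j_0.$$

Their depths lie in $I_b=[y_b-2\ell,y_b]$, where $y_b=R/2-3b\ell$. We use all $b$ with $I_b\subseteq[\max\{s,1\},\eta L]$. Let $S_b$ be the union of one largest $\omega$-strict antichain from each of these boxes.

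Choose the constant $j_0$ so that boxes in different cones are at distance at least $2\ell+1$. Two points of $S_b$ in the same cone satisfy (2), whether or not they share a box. Thus $S_b$ is $\tau$-separated for $\tau=\min\{c\omega,1/3\}$. The intervals $I_b$ are at least $\ell>2\tau$ apart.

*Lower bound.* A route $\gamma$ meets $S_b$ only if $y_b\ge x(\gamma)$. Lemma 3.2 therefore implies

$$\sum_b \frac{(|S_b\cap\gamma|-2)^+}{y_b}\le\frac2\tau ,$$

where the left side vanishes if $x(\gamma)=0$. Put $H=\sum_b1/y_b$. Take any feasible fleet, and let $N'$ be the number of its routes that reach depth at most $\eta L$. Summing over these routes gives

$$N'\Big(2+\frac{2}{\tau H}\Big)\ge\frac1H\sum_b\frac{|S_b|}{y_b}. \tag{3}$$

The $y_b$ form an arithmetic progression of fixed step that runs, up to additive constants, from $\max\{s,1\}$ to $\eta L$. Hence $H\to\infty$ as $\Lambda\to\infty$.

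Each $|S_b|$ is a sum of $O(L)$ independent variables of bounded variance. Since $3b\ell\ge(1-\eta)L$, its mean is at least $(2-\eta)\kappa((1-\eta)L-2j_0\ell)$. The right side of (3) is a weighted average of the $|S_b|$, so it obeys the same bound on the mean and has variance $O(L)$. Consequently,

$$N\ge N'\ge\big((1-\eta/2)(1-\eta)\kappa-o_P(1)\big)L .$$

Letting $\eta\to0$ completes the proof. □

**Example 4.1.** *For the Manhattan metric, $\kappa=4$ and the mean number of customers is $n=2L^2\delta$. Thus $N=(1+o_P(1))\sqrt{8n}$ whenever $\delta^{-1/2}\ll s\ll L$. For three street directions at angles of $60^\circ$, $\kappa=6(3/4)^{1/4}\approx5.58$.*

The upper bound is constructive. Patience sorting finds a minimum chain partition in $O(n\log n)$ time (Aldous and Diaconis, 1999). For $\delta^{-1/2}\ll s\ll L$, this yields an asymptotically minimum fleet in the same time.

### 4.2 Upper and lower bounds for fixed zones

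The chains above depend on the day's customers. We now show that no fixed partition can imitate them.

**Theorem 4.2.** *Fix $q\in(0,1)$ and either a norm or the ring-radial metric. There are $c,C>0$ such that, whenever $\Lambda\ge4$,*

$$cL\sqrt\delta\log\Lambda\le N^{\rm zone}\le CL\sqrt\delta\log\Lambda .$$

*Proof. Upper bound.* Consider the $O(\log\Lambda)$ layers of depths $[y,2y)$, where $y=2^i\max\{s,1\}\le R/2$. Cut such a layer by a square grid of side $\theta\sqrt y$, with $\theta\le1$ constant. This produces $O(L/\theta^2)$ zones.

A zone has at most $\theta^2y$ customers on average. By Few's bound, their shortest tour has mean length at most $C\theta^2y$. For small $\theta$, Markov's inequality shows that this length is at most $2y$ with probability at least $q$. The zone is then admissible.

If $s<1$, cut the points of depth less than $1$ by a grid of side $\theta$. This gives $O(L/\theta^2)$ further zones, each empty with probability at least $e^{-\theta^2}\ge q$.

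*Lower bound.* A ring-radial route is also a Euclidean route, so it suffices to treat norms. Give a set $A\subseteq D$ the weight

$$w(A)=\int_{A\cap\{y(p)\ge1\}}\frac{dp}{y(p)} .$$

Integrating over depths from $\max\{s,1\}$ to $L/2$ gives $w(D)\ge cL\log\Lambda$. It remains to show that every admissible zone $A$ has bounded weight.

Let $a_0=\log(2/q)$. If $A\cap\{y(p)\ge1\}$ has area at most $a_0$, then $w(A)\le a_0$. Otherwise choose $x>1$ so that $A\cap\{1\le y(p)\le x\}$ has area $a_0$. This set is empty of customers with probability $q/2$. Hence the following event $E$ has probability at least $q/2$: one route $\gamma$ with $x(\gamma)\le x$ visits all customers in $A$.

For $i\ge0$, put $y=2^ix$ and $\ell=2^{-i/6}$. Let $A_i$ be the part of $A$ at depths in $[y,2y)$. We claim that its area satisfies

$$|A_i|\le K\ell y \tag{4}$$

for a large constant $K$. This gives $w(A)\le a_0+K\sum_i2^{-i/6}$, as required.

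Suppose that (4) fails. Tile the plane by squares of side $\ell$, and give a square with center $p$ the label $b=\lfloor y(p)/\ell\rfloor$. Its depths lie in $I_b=[(b-C_1)\ell,(b+C_1)\ell]$ for a constant $C_1$. Color each square by the residues, modulo a large constant $m$, of its label and its two grid indices. Keep a color that contains area at least $|A_i|/m^3$ of $A_i$.

For $m$ large, the intervals $I_b$ of the kept labels are more than $2\ell$ apart. Moreover, points taken from distinct kept squares with the same label form an $\ell$-separated set. At most $Cy/\ell$ labels belong to squares meeting $A_i$.

For each label, greedily gather the kept squares into groups containing between $\ell^2$ and $2\ell^2$ of the area of $A_i$. Then gather the groups into disjoint triples. The unused area is at most $5\ell^2$ per label. For large $K$, the number of triples is thus at least

$$\frac{K\ell y/m^3-C\ell y}{6\ell^2}\ge \frac{cKy}{\ell}.$$

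Call a triple *full* if each of its groups contains a customer in $A_i$. Triples are full independently, each with probability at least $(\ell^2/2)^3$. The number $F$ of full triples therefore has mean at least $cKy\ell^5=cKx/\ell$, and its variance is at most its mean. Since $x/\ell\ge1$, Chebyshev's inequality gives $\mathbb P(F\le2x/\ell)<q/2$ for large $K$.

Form $S_b$ by taking one customer of $A_i$ from each group of each full triple with label $b$. Then $\sum_b(|S_b|-2)^+\ge F$. On $E$, Lemma 3.2 with $\tau=\ell$ gives $F\le2x/\ell$. This contradicts $\mathbb P(E)\ge q/2$ and proves (4). □

Theorems 4.1 and 4.2 together give the price of zoning.

**Corollary 4.1.** *For a polygonal norm and fixed $q\in(0,1)$, we have $c\log\Lambda\le N^{\rm zone}/N\le C\log\Lambda$ with probability tending to one as $\Lambda\to\infty$.*

## 5 Analysis of the circular region

To obtain a sharp constant for the disc, we first need a limit law for a fixed reserve. We then apply it to small rectangles near the boundary.

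### 5.1 A limit law when the reserve is fixed

In this subsection the depot is a set $\Sigma$, either the origin or a line through it. A route is a path of length at most $R$ with both ends in $\Sigma$, and $y(p)=R/2-\operatorname{dist}(p,\Sigma)$. Lemma 3.1 remains valid.

**Theorem 5.1.** *Fix a norm, $R$, $g$, and a compact convex region $D$ of positive area on which $y\ge s>0$. As $\delta\to\infty$, $Z/\sqrt\delta$ converges in $L^1$ to a constant $\varphi\in(0,\infty)$. Taking $g\equiv1$, the same holds for $N/\sqrt\delta$.*

*Proof.* Write $\delta=\varepsilon^{-2}$ and $Z=Z_\varepsilon$, and extend $g$ by $g(1)$ beyond $1$. Let $\varphi=\limsup_{\varepsilon\to0}\varepsilon\,\mathbb EZ_\varepsilon$. This is finite by Lemma 3.1.

To see that it is positive, draw a ball around each customer. Its radius is the smaller of the distance to $\Sigma$ and half the distance to the nearest other customer. These balls have disjoint interiors, so the total route length is at least the sum of their radii. That sum has mean at least $c/\varepsilon$.

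We shall prove that, whenever $\sum_k\varepsilon_k^2<\infty$,

$$\liminf_k\varepsilon_kZ_{\varepsilon_k}\ge\varphi\quad\text{almost surely.} \tag{5}$$

Every sequence tending to zero has such a subsequence. Hence (5) implies that $(\varphi-\varepsilon Z_\varepsilon)^+\to0$ in probability, and thus in mean. The theorem then follows from

$$\mathbb E|\varepsilon Z_\varepsilon-\varphi|=\mathbb E(\varepsilon Z_\varepsilon-\varphi)+2\,\mathbb E(\varphi-\varepsilon Z_\varepsilon)^+.$$

To prove (5), we extract local patterns from a sequence of cheap solutions and reproduce them at every sufficiently high density.

*Step 1. Patterns.* For every integer $K\ge3$, fix a finite continuous partition of unity $(\psi_j)_{j\le J}$ on the unit ball, with supports $V_j$ of diameter at most $1/K$. For a rational $a>0$, put $h=Ka$ and $H=K^2a$.

A *window* is a closed square $W$ of the grid of side $H$. It consists of closed *cells* $Q$ of side $a$. Its *core* is the set of its points at distance greater than $h$ from its complement. A *leg* of duration $h$ is a path of length at most $h$, and its *velocity* is its displacement divided by $h$.

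A *pattern* consists of $K$, $a$, a window $W\subseteq D$, and rational numbers $d(Q,j)\ge0$. At scale $\varepsilon$, it allows, for each $(Q,j)$, up to $d(Q,j)/(h\varepsilon)$ legs that start in $Q$ and have velocity in $V_j$. We call these legs of *type* $j$. Let $U_\varepsilon$ be the least number of customers in the core that an allowed family of legs misses.

Adding a customer changes $U_\varepsilon$ by at most one. The Poisson Poincaré inequality bounds the variance by the expected squared effect of adding a point, integrated against the intensity (Last and Penrose, 2017). Thus $\operatorname{Var}U_\varepsilon\le H^2\varepsilon^{-2}$. There are countably many patterns, so Chebyshev's inequality and the Borel–Cantelli lemma show that, almost surely,

$$\varepsilon_k^2\,(U_{\varepsilon_k}-\mathbb EU_{\varepsilon_k})\to0\quad\text{for every pattern.} \tag{6}$$

Fix an outcome satisfying (6), and let $z=\liminf_k\varepsilon_kZ_{\varepsilon_k}$. We may assume that $z<\infty$, and we must show that $\varphi\le z$.

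Parametrize each route of an optimal solution by arc length. We regard it as a pair $(\gamma,T)$, where $T\le R$ and $\gamma$ is 1-Lipschitz, constant after time $T$, meets $D$, and has both ends in $\Sigma$. Such pairs form a compact space. Let $\Pi_k$ put mass $\varepsilon_k$ on each optimal route. Since $g\ge g(0)>0$, we can pass to a subsequence along which $\Pi_k$ converges weakly to a finite measure $\Pi$ with $\int g(T/R)\,d\Pi=z$.

*Step 2. A scale at which traffic is nearly uniform.* Fix a small $\eta>0$ and an integer $K\ge1/\eta$. Below, the constants $C$ do not depend on $\eta$, $K$, or any later choice. Define

$$\mu_j^h(A)=\int\!\!\int_0^T\mathbf 1_{\{\gamma(t)\in A\}}\,\psi_j\Big(\frac{\gamma(t+h)-\gamma(t)}h\Big)\,dt\,d\Pi .$$

Define $\mu_j$ in the same way with $\gamma'(t)$ in place of the quotient. By dominated convergence, $\mu_j^h\to\mu_j$ in total variation as $h\to0$. Write the Lebesgue decomposition as $\mu_j=u_j\,dp+\mu_j^{\rm sing}$. Let $\bar u_j$ be obtained by averaging $u_j$ on each window, so that $\bar u_j\to u_j$ in $L^1$ as $a\to0$.

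Call a window $W$ *good* if $W\subseteq D$, $\operatorname{dist}(W,\Sigma)>h$, and

$$\sum_{Q\subseteq W}\sum_j\big(\mu_j^h(Q)-a^2\bar u_j(W)\big)^+<\eta H^2. \tag{7}$$

The left side of (7) is at most

$$\sum_j\Big(4|\mu_j^h-\mu_j|(W)+\int_W|u_j-\bar u_j|+4\mu_j^{\rm sing}(W)\Big).$$

As $a\to0$, the first two terms have a vanishing sum over all windows. By Lebesgue differentiation, the third term is $o(H^2)$ for the window containing $p$, for almost every $p$. Hence the part of $D$ outside good windows has vanishing area. Fix $a$ so that this area and $\sum_j\|\bar u_j-u_j\|_1$ are both at most $\eta$.

For each good window, choose rationals $d(Q,j)>\mu_j^h(Q)$ such that (7) still holds with $d(Q,j)$ in place of $\mu_j^h(Q)$. We claim that this pattern has $U_{\varepsilon_k}=0$ for large $k$.

Cut each optimal route into legs of duration $h$ starting at the times $(i+\xi)h<T$, $i\ge0$. Here $\xi$ is uniform on $[0,1]$ and independent between routes. Give a leg of velocity $v$ type $j$ with probability $\psi_j(v)$.

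Since $Q$ is closed, weak convergence bounds the mean number of type $j$ legs starting in $Q$ by $(\mu_j^h(Q)+o(1))/(h\varepsilon_k)$. The variance is $O(1/\varepsilon_k)$, since $h$ is fixed. For large $k$, some choice therefore respects all limits of the pattern. A customer in the core is visited after time $h$, and so lies on a leg starting in $W$. This proves the claim. By (6),

$$\varepsilon_k^2\,\mathbb EU_{\varepsilon_k}\to0\quad\text{for the pattern of every good window.} \tag{8}$$

*Step 3. Reproducing the patterns.* Let $\chi_\rho$ be the uniform distribution on $[0,\rho]^2$. Fix $\rho\le\eta$ with $\sum_j\|u_j*\chi_\rho-u_j\|_1\le\eta$. Next fix a sufficiently large $k$, and put $\varepsilon_*=\varepsilon_k\le h$. Consider a fresh instance at scale $\varepsilon=\theta\varepsilon_*$, where $1/\theta$ is an integer tending to infinity. These scales suffice to bound $\varphi$, because $\mathbb EZ$ is monotone in the density.

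Tile each good window with $\theta^{-2}$ copies of itself, scaled by $\theta$. After rescaling, the customers in each copy have the law of the customers in the window at scale $\varepsilon_*$. In each copy, choose a best family allowed by the scaled pattern. We call its members the *required legs*. They have duration $\theta h$. In a copy $Q'$ of the cell $Q$, the number of required legs of type $j$ is at most

$$r(Q',j):=\frac{d(Q,j)}{h\varepsilon_*}=\frac{\theta^2d(Q,j)}{\varepsilon\theta h}.$$

Cores omit a fraction $O(1/K)$ of each window. Together with (8), this shows that the required legs miss at most $C\eta\varepsilon^{-2}$ customers of $D$ on average.

We now generate vehicles to drive these legs. Sample pairs $(\gamma,T)$ from a Poisson process of intensity $\Pi/\varepsilon$. Independently for each pair, draw $\xi_0,\xi_1$ uniformly from $[0,1]^2$ and $\xi$ uniformly from $[0,1]$, and set

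$$\tilde\gamma(t)=\gamma(t)+\rho\xi_0+\rho^2t\,\xi_1,\qquad t_i=(i+\xi)\theta h .$$

For each $i\ge0$ with $t_i<T$, create a *slot* at $\tilde\gamma(t_i)$. Give it type $j$ with probability $\psi_j\big((\gamma(t_{i+1})-\gamma(t_i))/(\theta h)\big)$. Let $S(Q',j)$ count the slots of type $j$ in $Q'$.

We have $\mathbb ES(Q',j)=\tilde\mu_j(Q')/(\varepsilon\theta h)$, where $\tilde\mu_j$ is defined like $\mu_j^{\theta h}$, with the indicator replaced by $\mathbb P(\tilde\gamma(t)\in A)$. The law of $\tilde\gamma(t)-\gamma(t)$ is within $C\rho$ of $\chi_\rho$ in total variation. Hence $\sum_j\|\tilde\mu_j-\mu_j*\chi_\rho\|\le C\eta$ for small $\theta$. Also $\mu_j*\chi_\rho\ge u_j*\chi_\rho$. By the choices of $\rho$ and $a$,

$$\sum_{Q',j}\Big(\int_{Q'}\bar u_j-\tilde\mu_j(Q')\Big)^+\le C\eta.$$

Combining this with (7) for the numbers $d(Q,j)$ gives

$$\sum_{Q',j}\big(r(Q',j)-\mathbb ES(Q',j)\big)^+\le\frac{C\eta}{\varepsilon\theta h}. \tag{9}$$

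The drift $\xi_1$ controls the fluctuations. Conditionally on $\gamma$ and $\xi$, the difference $\tilde\gamma(t_i)-\tilde\gamma(t_{i'})$ is uniform on a square of side $\rho^2|i-i'|\theta h$. Two distinct slots of one curve thus share a small cell with probability at most $4\rho^{-4}(i-i')^{-2}$.

The variance of a sum over a Poisson process is the integral of the second moment of a summand. Therefore

$$\sum_{Q',j}\operatorname{Var}S(Q',j)\le \frac{C\rho^{-4}}{\varepsilon\theta h}.$$

There are at most $CJ/(\theta a)^2$ pairs $(Q',j)$. By the Cauchy–Schwarz inequality,

$$\sum_{Q',j}\mathbb E|S(Q',j)-\mathbb ES(Q',j)|\le\frac1{\varepsilon\theta h}\Big(\frac{CJh\,\varepsilon_*}{\rho^4a^2}\Big)^{1/2}\le\frac{\eta}{\varepsilon\theta h}, \tag{10}$$

provided that $k$ was chosen large enough.

Assign as many required legs as possible to distinct slots with the same cell and type. By (9) and (10), the mean number left unassigned is at most $C\eta/(\varepsilon\theta h)\le C\eta\varepsilon^{-2}$. Their mean total length is at most $C\eta/\varepsilon$. Lemma 3.1 serves these legs and all missed customers with at most $1+C\sqrt\eta/\varepsilon$ extra routes on average.

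For each assigned slot, replace the piece $\tilde\gamma[t_i,t_{i+1}]$ by its required leg and two connecting segments. The starting points share a cell of side $\theta a$, and both unperturbed velocities lie in $V_j$. The segments therefore have total length at most

$$C(\theta a+\theta h/K+\rho^2\theta h)\le C\eta\theta h.$$

Finally, join both ends of the curve to $\Sigma$, which adds at most $C\rho$. For small $\theta$, the resulting path has length at most $T+C_0\eta$, for a constant $C_0$.

We have served all customers by paths of length at most $R+C_0\eta$. By uniform continuity of $g$, their mean cost is at most $(z+e(\eta))/\varepsilon$ for small $\varepsilon$, where $e(\eta)\to0$ as $\eta\to0$.

*Step 4. Restoring the range.* Shrink the construction by the factor $\lambda=1+C_0\eta/R$. This preserves $\Sigma$, makes every path a route, and does not increase the cost. The routes now serve a Poisson process of intensity $\lambda^2\varepsilon^{-2}$ on $D/\lambda$. We can couple this process to contain the customers of an instance at scale $\varepsilon$ in $D\cap(D/\lambda)$.

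By Lemma 3.1, the remaining customers cost at most $C+C|D\setminus(D/\lambda)|^{1/2}/\varepsilon$ on average. The area in this bound tends to zero with $\eta$. Letting $\varepsilon\to0$ and then $\eta\to0$ gives $\varphi\le z$, which proves (5). □

### 5.2 The fleet size when the reserve vanishes

We now consider the Euclidean and ring-radial metrics, again with $\delta=1$ in the proofs. Near its boundary, the disc resembles a half-plane or a cylinder whose second coordinate is the depth $y$. We equip these *flat models* with the $\ell_2$ distance in the Euclidean case and the $\ell_1$ distance in the ring-radial case.

In the disc or a flat model, call a sequence of distinct points $p_1,\dots,p_k$ *feasible* if

$$\sum_{i<k}\operatorname{dist}(p_i,p_{i+1})\le y(p_1)+y(p_k).$$

Let $N(X)$ be the least number of feasible sequences covering a finite set $X$. In the disc, this is the minimum fleet size. Since $y$ is 1-Lipschitz, subsequences of feasible sequences are feasible. Hence $N(\cdot)$ is monotone and subadditive.

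For $M\ge2$ and $T\ge1$, let $B_{M,T}=[0,T]\times[1,M]$. Feasible sequences in this rectangle correspond to routes of range $2M$ from the line $y=M$. Translate this line to pass through the origin, apply Theorem 5.1, and rescale. For a unit Poisson process $X$, we obtain

$$N(X\cap tB_{M,T})/t\to\varphi(M,T)\quad\text{in }L^1\text{ as }t\to\infty. \tag{11}$$

Define

$$\alpha=\inf_{M\ge2,\ T\ge1}\frac{\varphi(M,T)}{T\log M}<\infty. \tag{12}$$

The next lemma shows that a vehicle that comes very close to the range limit serves few customers at much greater depths.

**Lemma 5.1.** *Fix $\eta>0$. Let $y_i=2^iy_0$, with $y_0\ge L^\eta$ and $y_k\le L$. Let $X$ be a unit Poisson process at depths $[y_0,y_k)$ on a cylinder of circumference $P\le2\pi L$. Call the depths $[y_i,y_{i+1})$ layer $i$. With probability tending to one as $L\to\infty$, every feasible sequence in $X$ whose shallowest point is in layer $i$ has at most $Cy_l2^{-(l-i)/4}$ points in each layer $l\ge i$.*

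*Proof.* Split the sequence at its shallowest point, and orient both parts toward that point. A step $z=(z_1,z_2)$ has regret $\|z\|+z_2$, and the total regret is at most $4y_i$. Put $t=y_i/y_l\le1$. By the triangle inequality, the points of either part in layer $l$ form a sequence with regret at most $4ty_l$ and length at most $5y_l$.

The $\ell_1$ norm dominates the $\ell_2$ norm. In both cases, for $\mu>0$, we therefore have

$$I:=\int_{\mathbb R^2}e^{-\mu\|z\|-(\mu/t)(\|z\|+z_2)}dz\le\frac1{\mu^2}\int_0^{2\pi}\frac{d\vartheta}{(1+(1-\cos\vartheta)/t)^2}\le\frac{C\sqrt t}{\mu^2}.$$

Take $\mu=C_2t^{1/4}$, with the constant $C_2\ge1$ large enough that $I\le1/e$.

The mean number of $m$-term sequences of distinct Poisson points in a given set of configurations is the volume of that set. Hence the mean number of such sequences in layer $l$ that obey the two bounds above is at most

$$Py_l\,I^{m-1}e^{9\mu y_l}.$$

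For $m=\lceil10\mu y_l\rceil+1$, this is at most $CL^2e^{-\mu y_l}$. Moreover, $\mu y_l\ge y_i\ge L^\eta$. A union bound over the $O(\log^2L)$ pairs $(i,l)$ completes the proof. □

**Theorem 5.2.** *For the Euclidean metric and for the ring-radial metric, the respective constant $\alpha$ in (12) is positive. As $\Lambda\to\infty$,*

$$\frac{N}{2\pi L\sqrt\delta\,\log\Lambda}\to\alpha\quad\text{in probability.}$$

*In particular, if $R=2L$ and $n=\pi L^2\delta\to\infty$, then $N=(\alpha+o_P(1))\sqrt{\pi n}\,\log n$.*

*Proof.* Fix $\eta\in(0,1/4)$.

*Upper bound.* Put $t_0=\max\{s,\sqrt{\log\Lambda}\}$. Give each customer of depth less than $t_0$ its own vehicle. Serve customers of depth greater than $\eta L$ by Lemma 3.1. On average, these two groups use $O(L\sqrt{\log\Lambda}+L/\eta)=o(L\log\Lambda)$ vehicles.

Map the other customers to the cylinder of circumference $2\pi L$ by $(r,\vartheta)\mapsto(L\vartheta,y)$. This does not decrease distances, and the image has intensity $r/L\le1$. It therefore suffices to cover a unit Poisson process on the cylinder.

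Choose $M,T$ with $\varphi(M,T)\le(\alpha+\eta)T\log M$. For each $t=t_0M^i\le\eta L$, cover the depths $[t,Mt]$ by $\lceil2\pi L/(Tt)\rceil$ horizontal translates of $tB_{M,T}$. There are at most $1+\log\Lambda/\log M$ values of $t$, and their sum is $O(L)$. All are at least $t_0\to\infty$, so (11) applies uniformly. Summing over the rectangles gives

$$N\le(\alpha+\eta+o_P(1))\,2\pi L\log\Lambda. \tag{13}$$

*Reduction for the lower bound.* Put $y_0=\max\{s,L^\eta\}$, and let $k$ be the largest integer with $2^ky_0\le\eta L$. Then

$$k\log2\ge(1-\eta)\log\Lambda-O(1). \tag{14}$$

Restrict the routes of any feasible fleet to the customers at depths $[y_0,2^ky_0)$. In each resulting feasible sequence, consecutive points are at distance at most $2\eta L$. A shortest path between them therefore stays at radius at least $r_0=(1-2\eta)L$.

It follows that the map $(r,\vartheta)\mapsto(r_0\vartheta,y)$, onto the cylinder of circumference $P=2\pi r_0$, preserves feasibility. The image has intensity at least one, so it contains a unit Poisson process $X$ obtained by thinning. Thus at least $N(X)$ routes of the fleet reach depth at most $\eta L$. From now on we work on the event of Lemma 5.1.

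Give each point in layer $l$ weight $1/y_l$. Every feasible sequence has weight at most $C$, while the total weight is $(1+o_P(1))Pk$. Hence $N\ge cPk$ with high probability. Since (13) holds for every $\eta$, this proves that $\alpha>0$.

*Separating the scales.* We may assume that $N(X)\le\alpha Pk$, since otherwise the lower bound (16) below is immediate. In an optimal cover of $X$, let $n_i$ count the sequences whose shallowest point is in layer $i$.

Fix an integer $m\ge1$. For each of the $m$ possible offsets, group the layers into *blocks* of $m$ consecutive layers, discarding fewer than $2m$ layers at the ends. Call a point of a block *foreign* if it lies on no sequence whose shallowest point is in that block. Let $f_l$ count the foreign points in a retained layer $l$. By Lemma 5.1,

$$\frac{f_l}{y_l}\le C\sum_{i\text{ before the block of }l}n_i\,2^{-(l-i)/4}.$$

For $i<l$, a block begins in $(i,l]$ for at most $l-i$ of the offsets. Averaging, we find an offset with

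$$\sum_l\frac{f_l}{y_l}\le \frac{CN(X)}m\le \frac{CPk}m.$$

Cut layer $l$ into $O(P/y_l)$ rectangles of diameter $O(y_l)$. By Lemma 3.1, any $f$ points in one rectangle need at most $C\sqrt f$ sequences. Two applications of the Cauchy–Schwarz inequality now show that all foreign points can be covered, layer by layer, with at most

$$C\sum_l\sqrt{Pf_l/y_l}\le \frac{CPk}{\sqrt m}$$

sequences. Each sequence of the optimal cover has its shallowest point in at most one block. Consequently,

$$\sum_{\text{blocks}}N(X\cap\text{block})\le N(X)+\frac{CPk}{\sqrt m}. \tag{15}$$

*Bounding each block.* Put $M=2^m$ and $T=M/\eta$. In a block of depths $[t,Mt)$, every feasible sequence has length at most $2Mt$. Place $\lfloor P/((T+3M)t)\rfloor$ translates of $tB_{M,T}$ around the block, with gaps of width at least $3Mt$. No feasible sequence in the block can cross a gap. Hence $N(X\cap\text{block})$ is at least the sum of the planar cover numbers of these rectangles.

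The values of $t$ sum to $O(L)$ and are all at least $L^\eta$. By (11) and (12), simultaneously for the $m$ offsets,

$$\sum_{\text{blocks}}N(X\cap\text{block})\ge\Big(\frac{\alpha\log2}{1+3\eta}-o_P(1)\Big)Pk .$$

Since $m$ in (15) is arbitrary, we conclude that

$$N(X)\ge\Big(\frac{\alpha\log2}{1+3\eta}-o_P(1)\Big)Pk. \tag{16}$$

Now use (14) and $P=2\pi(1-2\eta)L$, and let $\eta\to0$ in (13) and (16). □

At the limit of range, the shape of the charging cost function has no first-order effect.

**Corollary 5.1.** *As $\Lambda\to\infty$, $Z/N\to g(1)$ in probability for the Euclidean and ring-radial metrics. The same holds for polygonal norms if $s\sqrt\delta\to\infty$.*

*Proof.* Clearly $Z\le g(1)N$. The lower bounds in Theorems 4.1 and 5.2 apply to every feasible fleet, and they count only routes that reach depth at most $\eta L$. Such routes have length at least $(1-\eta)R$. Thus $Z\ge g(1-\eta)(1-C\eta-o_P(1))N$. Letting $\eta\to0$ proves the claim. □

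## 6 Conclusions and future work

For dense uniform demand on a metric ball, the cost of a tight range depends on the street geometry. In the Euclidean and ring-radial metrics, each scale of distance from the range limit needs its own vehicles. Rings of geometrically growing width are then within a constant factor of the optimum. In a polygonal norm, shortest paths are plentiful enough for the same vehicles to serve every scale, but only if their routes follow the day's demand. Every fixed partition loses a factor of order at least $\log\Lambda$.

These results are asymptotic. We prove no rates of convergence and do not evaluate $\alpha$. For polygonal norms with $s\sqrt\delta$ bounded, we only place the normalized fleet size between $\kappa$ and $2\kappa$. Beyond closing these gaps, it would be useful to know how much overlap between neighboring zones is needed to remove the logarithmic loss.
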